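# Auxiliary Learning as Bargaining over Features: Generic Global Convergence in Wide Homogeneous Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks are added to a network so that it learns better features, but they can also take those features over. AuxiNash balances the tasks by solving an asymmetric bargaining game at each step. Its known guarantee for nonconvex models is Pareto stationarity, which says nothing about the features. We determine the outcome of the full-batch AuxiNash flow with fixed preferences on separable binary classification tasks. The model is a homogeneous two-layer network with analytic features, large finite width, and a balanced random initialization of large enough scale. For almost every choice of task preferences and example temperatures, with high probability, the flow attains the *global* solution of a bargaining game over all distributions of neurons. A task with preference $p_i$ therefore keeps at least a $\sqrt{p_i}$ fraction of the best margin it could have alone, whatever the other tasks are. This factor is optimal. For bounded Lipschitz features we also obtain a test error bound that limits negative transfer and shows positive transfer among tasks with common features. We make no assumption on the convergence of the training trajectory, which to our knowledge is new even for a single task.

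## 1. Introduction

When labels for a task are scarce, it is common to train it together with auxiliary tasks on a shared representation. Related tasks may then supply features that the main task could not find alone. Unrelated tasks may pull the representation away from what the main task needs.

Shamsian et al. (2023) proposed AuxiNash to manage this trade-off. Each task receives a bargaining power, or preference, $p_i$. Each update is the asymmetric Nash bargaining solution of a game among the task gradients. They proved that a subsequence of the iterates approaches a Pareto stationary point.

This leaves two questions open. (1) *What representation is learned?* The game concerns a single step and the losses are nonconvex, so a sequence of fair steps could end at poor features. (2) *What does bargaining power secure for the main task?* A wide network can drive all training losses to zero together, so the answer cannot be read from the training losses.

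We answer both questions for wide homogeneous two-layer networks with analytic features, trained in continuous time on separable tasks. We introduce a second game, in which the tasks agree on a *distribution of neurons*. The utility of a task is the squared margin it can achieve with those neurons. We show that bargaining over gradients solves this game globally. In effect, $p_i$ is the share of the hidden layer that task $i$ is entitled to spend.

The main obstacle is already present with one task. Existing proofs of global margin maximization for such networks assume that the trajectory converges, or that the neurons remain well spread. We avoid both assumptions. Sard's theorem shows that, for generic preferences and temperatures, the value of a stationary configuration determines its Lagrange multipliers. The value is monotone during training, so the multipliers must settle whenever progress stalls. If they settle at a suboptimal level, some neurons outgrow the whole network, which is impossible.

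**Contributions:** In the setting above: (1) We formulate a bargaining game over features, whose solution protects every coalition of tasks. (2) We prove that, for almost all fixed preferences and temperatures, AuxiNash attains this solution with high probability at a large enough finite width and initial scale. (3) We deduce an optimal $\sqrt{p_i}$ margin guarantee against arbitrary separable auxiliary tasks. (4) For bounded Lipschitz features, we bound the test error of any group of tasks that have a margin on common features.

## 2. Related Work

**Auxiliary and Multi-task Learning.** Navon et al. (2022) introduced bargaining over gradients, and Shamsian et al. (2023) made it asymmetric. Hu et al. (2026) and Zhao (2026) prove rates for normalized variants without assuming independent gradients. For nonconvex losses, these results concern Pareto stationarity. Baxter (2000) and Maurer et al. (2016) prove the statistical benefit of shared representations for empirical risk minimizers, and our generalization argument follows their approach. Collins et al. (2024) analyze feature recovery by multi-task gradient training in a specific data model. Optimizing a kernel shared by several tasks appears in Argyriou et al. (2008).

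**Margin Maximization.** Lyu and Li (2020) show that gradient flow on a homogeneous network increases a smoothed margin and approaches KKT points of the margin problem. Our Lemma A.1 adapts their monotonicity argument to bargaining. Chizat and Bach (2020) prove global optimality at infinite width, assuming that the normalized neuron distribution and the example weights converge. Ji and Telgarsky (2020) prove directional convergence at finite width. They obtain approximate global optimality under a covering condition on the trained neurons. Wei et al. (2019) enforce coverage by reinitializing neurons.

Two ideas in our proof have clear precedents. The growth of neurons trapped in a superlevel set comes from Chizat and Bach (2018). The use of Sard's theorem on perturbed constraints is classical (Spingarn and Rockafellar, 1979). Our addition is to show that the value determines the multipliers, and to use this in place of a convergence assumption, uniformly in the width.

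Fixed loss weights do not change the margin problem that ordinary training approaches (Xu et al., 2021). Temperatures do change it (Lu et al., 2022). We use temperatures only as an arbitrarily small perturbation.

**Fair Division.** Maximizing a Nash product divides a public budget in a way that no coalition can block (Fain et al., 2016). Claim 4.1 is this known argument with neurons as the budget.

## 3. Background

### 3.1 Generalized Bargaining over Gradients

Let $\Delta^\circ$ be the set of $p\in\mathbb R^K$ with positive entries summing to one. With disagreement point zero, the asymmetric Nash solution maximizes $\sum_i p_i\log(\text{utility}_i)$ (Nash, 1950; Kalai, 1977).

Let $G$ be the matrix with columns $\nabla\ell_i(\theta)$. We study AuxiNash with fixed $p$ in the limit of small steps:

$$\dot\theta=-G\alpha,\qquad G^\top G\alpha=p/\alpha,\qquad \alpha>0. \tag{1}$$

A point is *Pareto stationary* if some convex combination of the gradients vanishes there. At any other point, $\alpha$ is the unique minimizer of the coercive, strictly convex function $\frac12\|G\alpha\|^2-\sum_ip_i\log\alpha_i$. It is smooth in $G$ by the implicit function theorem. The direction $G\alpha$ has unit length, and it does not change when individual gradients are multiplied by positive numbers.

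### 3.2 Two-Layer Networks

There are $N$ examples $(x_k,y_k)$ with $y_k=\pm1$. Task $i$ owns a set $I_i$ of $n_i$ examples, and $i(k)$ denotes the task of example $k$. Let $\varphi(w,x)$ be a feature indexed by a unit vector $w\in\mathbb S^{d-1}$, $d\ge2$. A network of width $m$ has neurons $(a_j,w_j)\in\mathbb R^K\times(\mathbb R^d\setminus\{0\})$ and outputs

$$f_i(x;\theta)=\sum_{j=1}^m a_{ji}\,\|w_j\|\,\varphi(\hat w_j,x),\qquad \hat w_j=w_j/\|w_j\|. \tag{2}$$

The hidden layer $W=(w_j)_j$ is shared, and $A_i=(a_{ji})_j$ is the head of task $i$. The flow (1) trains all of these parameters. Writing the neuron this way gives any activation the homogeneity that a ReLU neuron has.

Each example has a temperature $s_k>0$. We put $z_k=s_ky_kf_{i(k)}(x_k;\theta)$. The loss $\ell_i$ is either exponential, $\sum_{k\in I_i}e^{-z_k}$, or logistic, $\sum_{k\in I_i}\log(1+e^{-z_k})$.

All norms are Euclidean unless marked otherwise. The *normalized margin*, *head share* and *feature distribution* are

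$$\Gamma_i(\theta)=\frac{\min_{k\in I_i}z_k}{\|A_i\|\,\|W\|},\qquad h_i(\theta)=\frac{\|A_i\|^2}{\|W\|^2},\qquad \pi_\theta=\sum_j\frac{\|w_j\|^2}{\|W\|^2}\,\delta_{\hat w_j}.$$

We call a task *separable* if some network of the form (2) classifies all its examples correctly.

## 4. A Bargaining Game over Features

In this section $\varphi$ is continuous in $w$ and every task is separable. We first define the game and then show what its solution guarantees.

### 4.1 The Game

An agreement is a probability measure $\pi$ on $\mathbb S^{d-1}$. For a probability vector $q$ on $I_i$, let $R_q(w)=\sum_{k\in I_i}q_ks_ky_k\varphi(w,x_k)$. The utility of task $i$ is

$$U_i(\pi)=\min_q\int R_q^2\,d\pi .$$

This is the dual formula for the squared margin of a support vector machine with kernel $\int\varphi(w,x)\varphi(w,x')\,d\pi(w)$.

The function $U_i$ is concave and weakly continuous. By separability no $R_q$ vanishes identically, so $U_i$ is positive at the uniform distribution. Since $\min_kz_k\le\sum_kq_kz_k=\sum_ja_{ji}\|w_j\|R_q(\hat w_j)$, the Cauchy–Schwarz inequality gives

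$$\Gamma_i(\theta)\le\sqrt{U_i(\pi_\theta)}\le\bar\Gamma_i:=\max_\pi\sqrt{U_i(\pi)}. \tag{3}$$

Thus $\bar\Gamma_i$ bounds the margin of every network of every width, including one devoted to task $i$ alone.

### 4.2 Its Solution

Let $\pi^*$ maximize $\sum_ip_i\log U_i(\pi)$, and put $U_i^*=U_i(\pi^*)$. A maximizer exists by compactness. The vector $U^*$ is unique, because the $U_i$ are concave and the logarithm is increasing and strictly concave.

**Claim 4.1.** *For every $\pi$,*

$$\sum_ip_i\,\frac{U_i(\pi)}{U_i^*}\le1. \tag{4}$$

*In particular, $U_i^*\ge p_i\bar\Gamma_i^2$. Moreover, there is no nonempty set $S$ of tasks and no $\pi$ such that $\big(\sum_{l\in S}p_l\big)U_i(\pi)>U_i^*$ for all $i\in S$.*

*Proof.* By concavity and optimality, $\sum_ip_i\log\big((1-\epsilon)U_i^*+\epsilon U_i(\pi)\big)$ is largest on $[0,1)$ at $\epsilon=0$. Differentiating at zero gives (4). The other statements follow by dropping terms. ∎

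The last statement says that $\pi^*$ lies in the *core*. No coalition can leave with its share of the neurons and give all its members a larger margin.

## 5. Analysis

We make two assumptions. Neither concerns the trajectory.

**Assumption 5.1.** For each $x$, the map $w\mapsto\varphi(w,x)$ is real analytic on $\mathbb S^{d-1}$.

**Assumption 5.2.** Every task is separable.

Assumption 5.1 covers tanh, softplus, GELU and SiLU applied to $\langle w,x\rangle$. It also allows each feature to be a deep analytic network with weight vector $w$.

We initialize at $(a_j,w_j)=\sqrt{M_0/m}\;\omega_j$, where the $\omega_j$ are independent and uniform on $\mathbb S^{K-1}\times\mathbb S^{d-1}$.

**Theorem 5.3.** *Fix the training sets and suppose that Assumptions 5.1 and 5.2 hold. For Lebesgue almost every $(s,p)\in(0,\infty)^N\times\Delta^\circ$ there is a scale $M_*$, and for each $\delta>0$ a width $m_*$, with the following property. If $M_0\ge M_*$ and $m\ge m_*$, then with probability at least $1-\delta$ the flow (1) exists for all time and, for every task,*

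$$\Gamma_i(\theta_t)\to\sqrt{U_i^*},\qquad U_i(\pi_{\theta_t})\to U_i^*,\qquad h_i(\theta_t)\to p_i. \tag{5}$$

*In particular, every weak limit point of $\pi_{\theta_t}$ is a global solution of the feature game, and*

$$\lim_{t\to\infty}\Gamma_i(\theta_t)\ \ge\ \sqrt{p_i}\;\bar\Gamma_i .$$

The proof is in Appendices A.1–A.4.

The limits are exact at finite width, and $m_*$ does not depend on $M_0$. The condition on $(s,p)$ holds almost surely after any random perturbation with a density, however small. For $K=1$, the flow (1) is gradient flow up to a change of time, so the theorem gives global margin maximization for ordinary training.

The vector field is smooth along the trajectory, so Euler steps track it on bounded intervals. Hence, on the same event, discrete AuxiNash gets arbitrarily close to the limits in (5) with a small enough step size and a suitable stopping time.

We next turn to test error. Write $\operatorname{err}_i(\theta)=P_i\{yf_i(x;\theta)\le0\}$, where $P_i$ is the distribution of task $i$.

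**Theorem 5.4.** *Suppose that $|\varphi|\le1$ and that $\varphi$ is $\Lambda$-Lipschitz in $w$, with $\Lambda\ge1$. Fix $p$ and a nonempty set $S$ of tasks whose examples are drawn independently from the distributions $P_i$. Suppose that there are $\gamma>0$, a distribution $\pi_0$, and functions $g_i$ with $\|g_i\|_{L^2(\pi_0)}\le1$ such that*

$$y\int g_i(w)\varphi(w,x)\,d\pi_0(w)\ge\gamma\qquad P_i\text{-almost surely, for all } i\in S.$$

*Put $\Sigma=\sum_{i\in S}p_i/n_i$ and $\sigma=\max_{i\in S}p_i/n_i$. With probability at least $1-\delta$ over these examples, the following holds for all separable training sets of the other tasks, all $s\in[1,2]^N$, and every run that satisfies (5):*

$$\limsup_{t\to\infty}\sum_{i\in S}p_i\operatorname{err}_i(\theta_t)\le\frac{C}{\gamma}\sqrt{\Sigma+\sigma d\log\frac{3\Lambda}{\sigma}}+\sqrt{\sigma\log\frac1\delta}.$$

*Here $C$ is an absolute constant.*

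The proof is in Appendix A.5. The algorithm is not told $S$. Taking $S=\{1\}$ gives

$$\limsup_{t\to\infty}\operatorname{err}_1(\theta_t)\le\frac C\gamma\sqrt{\frac{1+d\log(3\Lambda n_1/p_1)}{p_1n_1}}+\sqrt{\frac{\log(1/\delta)}{p_1n_1}}.$$

Up to the logarithm, this is the single-task bound with $p_1n_1$ examples in place of $n_1$. It does not depend on the number, size or difficulty of the auxiliary tasks.

## 6. Illustrative Examples

### 6.1 Competing Tasks: The Margin Guarantee Is Optimal

Let $d\ge K$ and $\varphi(w,x)=e^{\beta(\langle w,x\rangle-1)}$ with $\beta>0$. Give task $i$ one example, the $i$-th coordinate vector. At most one coordinate of a unit vector exceeds $1/\sqrt2$. Therefore

$$\sum_iU_i(\pi)/\bar\Gamma_i^2\le1+Ke^{-\beta/2}\qquad\text{for every }\pi.$$

With Claim 4.1, this gives $U_i^*/\bar\Gamma_i^2\to p_i$ as $\beta\to\infty$. By (3), it also shows that no training method can always guarantee fractions $\sqrt{r_i}$ with $\sum_ir_i>1$.

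### 6.2 Cooperating Tasks: Positive Transfer

Let $\varphi(w,x)=\tanh\langle w,x\rangle$, and let $x$ be uniform on the $d$ coordinate vectors multiplied by $\sqrt d$. Draw $w^\star$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $S$ contain $d^2$ tasks, each with $n\le d/2$ examples, labeled by $\operatorname{sign}\langle w^\star,x\rangle$ up to a sign depending on the task.

A learner that sees one task has no information about the labels of at least half of the inputs. Its expected error is therefore at least $1/4$.

Now take $p_i\in[1/(2d^2),1/d^2]$ for $i\in S$, and give the remaining preference to arbitrary separable tasks. Theorem 5.4 applies with $\pi_0=\delta_{w^\star}$, $\gamma=\tanh1$ and $\Lambda=\sqrt d$. It bounds the $p$-weighted average error over $S$ by $O\big(\sqrt{\log(e/\delta)/n}\big)$, uniformly in $d$.

## 7. Limitations

The width $m_*$ comes from a compactness argument. It depends on the data and on $(s,p)$, and we give no explicit bound on it or on the training time. The theorem excludes a null set of parameters, which may contain exactly equal preferences or temperatures. It does not cover exact ReLU features, small initializations, minibatch noise, or preferences that change during training. The positive transfer bound concerns a weighted average over a coalition.

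## 8. Conclusion and Future Work

Under the conditions of Theorem 5.3, local bargaining over gradients solves a global bargaining problem over features. The preference of a task becomes its share of the squared norm of the heads, and it secures that share of the task's best squared margin. The next questions are whether this survives learned preferences, and for which data a polynomial width suffices.

## References

- Argyriou, A., Evgeniou, T., and Pontil, M. Convex multi-task feature learning. *Machine Learning*, 2008.
- Baxter, J. A model of inductive bias learning. *JAIR*, 2000.
- Chizat, L. and Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- Chizat, L. and Bach, F. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- Collins, L., Hassani, H., Soltanolkotabi, M., Mokhtari, A., and Shakkottai, S. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.
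- Fain, B., Goel, A., and Munagala, K. The core of the participatory budgeting problem. *WINE*, 2016.
- Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- Ji, Z. and Telgarsky, M. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- Kalai, E. Nonsymmetric Nash solutions and replications of 2-person bargaining. *Int. J. Game Theory*, 1977.
- Lu, Y., Ji, W., Izzo, Z., and Ying, L. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745, 2022.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 2016.
- Nash, J. The bargaining problem. *Econometrica*, 1950.
- Navon, A., Shamsian, A., Achituve, I., Maron, H., Kawaguchi, K., Chechik, G., and Fetaya, E. Multi-task learning as a bargaining game. *ICML*, 2022.
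- Shamsian, A., Navon, A., Glazer, N., Kawaguchi, K., Chechik, G., and Fetaya, E. Auxiliary learning as an asymmetric bargaining game. *ICML*, 2023.
- Souček, J. and Souček, V. Morse–Sard theorem for real-analytic functions. *Comment. Math. Univ. Carolinae*, 1972.
- Spingarn, J. and Rockafellar, R. T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 1979.
- Wei, C., Lee, J., Liu, Q., and Ma, T. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
- Xu, D., Ye, Y., and Ruan, C. Understanding the role of importance weighting for deep learning. *ICLR*, 2021.
- Zhao, J. Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.

## A. Proofs

We use two facts about critical values.

- The critical values of a $C^\infty$ map between manifolds form a null set (Sard's theorem).
- A real analytic function takes finitely many values on the critical points in any compact set (Souček and Souček, 1972).

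In A.1–A.4, constants may depend on $\varphi$, the data, $s$ and $p$. They never depend on the width or on $M_0$.

### A.1 The Flow in Neuron Coordinates

**Smoothed margins.** For the exponential loss, let $\mathcal E_i$ be the family of singletons in $I_i$. For the logistic loss, let it be the family of all nonempty subsets of $I_i$. Put

$$z_E=\sum_{k\in E}z_k,\qquad u_i=-\log\sum_{E\in\mathcal E_i}e^{-z_E},\qquad q_k=\sum_{E\in\mathcal E_{i(k)},\,E\ni k}e^{u_{i(k)}-z_E}.$$

In the two cases, $u_i$ equals $-\log\ell_i$ and $-\log(e^{\ell_i}-1)$ respectively. So $\nabla u_i=\sum_{k\in I_i}q_k\nabla z_k$ is a positive multiple of $-\nabla\ell_i$. The numbers $e^{u_i-z_E}$ form a probability vector, and $\log|\mathcal E_i|\le n_i$. Hence

$$0<q_k\le1,\qquad\sum_{k\in I_i}q_k\ge1,\qquad \min_Ez_E-n_i\le u_i\le\min_Ez_E\le\sum_{k\in I_i}q_kz_k. \tag{6}$$

If $u_i>0$, then $z_k>0$ for all $k\in I_i$, and $\min_Ez_E=\min_{k\in I_i}z_k$.

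**Coordinates.** Call a network *balanced* if $\|a_j\|=\|w_j\|=:\rho_j>0$ for all $j$. Each term of (2) is homogeneous of degree one in $a_j$ and in $w_j$ separately. The flow therefore conserves $\|a_j\|^2-\|w_j\|^2$.

Let $\Omega=\mathbb S^{K-1}\times\mathbb S^{d-1}$, with uniform probability measure $\nu$. For a balanced network, set

$$\omega_j=(a_j,w_j)/\rho_j,\qquad M=\sum_j\rho_j^2,\qquad\mu^j=\rho_j^2/M,\qquad\mu=\sum_j\mu^j\delta_{\omega_j}.$$

On $\Omega$, define $\psi_k(a,w)=s_ky_ka_{i(k)}\varphi(w,x_k)$ and $Q_c=\sum_kc_k\psi_k$. Let $\Psi=\max_k\|\psi_k\|_\infty$. Then $z_k=M\int\psi_k\,d\mu$.

**Dynamics.** Change time by $d\tau=dt/\|\theta\|$, and write a prime for $d/d\tau$. Then $\|\theta'\|^2=\|\theta\|^2=2M$. Equation (1) becomes

$$\theta'=\sum_ib_i\nabla u_i=\sum_kc_k\nabla z_k,\qquad b_i>0,\qquad c_k=b_{i(k)}q_k,\qquad u_i'=\frac{2Mp_i}{b_i}. \tag{7}$$

Neuron $j$ follows the gradient of $\|a_j\|\|w_j\|Q_c(\omega_j)$ with $c$ held fixed. The radial part of this gradient gives $\rho_j'=\rho_jQ_c(\omega_j)$. Write $\nabla Q_c$ for the gradient on $\Omega$, and $\bar Q=\int Q_c\,d\mu$. We obtain

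$$\omega_j'=\nabla Q_c(\omega_j),\qquad(\log\mu^j)'=2\big(Q_c(\omega_j)-\bar Q\big),\qquad(\log M)'=2\bar Q. \tag{8}$$

The identity $\|\theta'\|^2=2M$ reads

$$\int\big(2Q_c^2+\|\nabla Q_c\|^2\big)\,d\mu=2. \tag{9}$$

In particular, $|\bar Q|\le1$.

Call a balanced network *fitted* if $u_i>0$ for all $i$. A fitted network is not Pareto stationary, because $\langle\nabla u_i,\theta\rangle=2\sum_{k\in I_i}q_kz_k>0$ for all $i$. For such a network, define

$$v_i=\frac{u_i}M,\qquad\Phi=\sum_ip_i\log v_i,\qquad D=2\sum_i(p_i-b_iv_i)^2+\int\big(2(Q_c-1)^2+\|\nabla Q_c\|^2\big)\,d\mu .$$

Put $V^*=\frac12\sum_ip_i\log(p_iU_i^*)$. By (6), we have $v_i\le\Psi$ and $v_i\le\Gamma_i\sqrt{h_i}$. Since $\sum_ih_i=1$, inequality (3) and Gibbs' inequality give

$$2\Phi\le\sum_ip_i\log(h_i\Gamma_i^2)\le\sum_ip_i\log\big(h_iU_i(\pi_\theta)\big)\le\sum_ip_i\log\big(p_iU_i(\pi_\theta)\big)\le2V^*. \tag{10}$$

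**Lemma A.1.** *At a fitted network, $\Phi'\ge D\ge4(1-\bar Q)\ge0$.*

*Proof.* By (9), the integral in $D$ equals $4(1-\bar Q)$. Let $e_i=b_iv_i$. By (6), $\sum_ie_i\le\sum_kc_kz_k/M=\bar Q\le1$. Equations (7) and (8) then give

$$\Phi'=2\sum_i\frac{p_i^2}{e_i}-2\bar Q=2\sum_i\frac{(p_i-e_i)^2}{e_i}+4-2\sum_ie_i-2\bar Q\ge D.\qquad∎$$

**Lemma A.2.** *There are a weak neighborhood $\mathcal O_0$ of $\nu$ and constants $M_*$ and $C$ with the following property. From every balanced initialization with $\mu_0\in\mathcal O_0$ and $M_0\ge M_*$, the flow exists for all $\tau\ge0$ and satisfies $\|c\|_1\le C$. For $\tau\ge1$ the network is fitted, $\Phi\ge-C$, and $M\ge e^{2\tau}/C$.*

*Proof.* Let $\lambda(\mu)$ be the minimum of $\int Q_c^2\,d\mu$ over $c\ge0$ with $\|c\|_1=1$. It is a Lipschitz function of the moments $\int\psi_k\psi_l\,d\mu$. By separability no such $Q_c$ vanishes identically, so $\lambda_0:=\lambda(\nu)/3>0$. We require $\lambda(\mu_0)>2\lambda_0$.

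*Early phase.* While $\lambda(\mu)\ge\lambda_0$, no nontrivial nonnegative combination of the $\nabla z_k$ vanishes, so the flow is defined. By (6) and (9), $b_i\le\|c\|_1\le\lambda_0^{-1/2}$. By (8), the moments and the numbers $\log\rho_j$ then change at bounded speed. Hence there is a constant $\tau_0\in(0,1]$ such that the flow exists and satisfies $\lambda(\mu)\ge\lambda_0$ on $[0,\tau_0]$.

On this interval, $e^{-2}M_0\le M\le e^2M_0$. Put $\kappa=e^{-2}\tau_0\sqrt{\lambda_0}\min_ip_i$. By (7) and (6),

$$u_i(\tau_0)-u_i(0)\ge2\kappa M_0,\qquad u_i(0)\ge-N-NM_0\max_k\Big|\int\psi_k\,d\mu_0\Big|.$$

Symmetry in $a$ gives $\int\psi_k\,d\nu=0$. We may therefore also require $N\max_k|\int\psi_k\,d\mu_0|<\kappa/2$. Take $M_*=\max\{1,2N/\kappa\}$. Then $u_i(\tau_0)\ge\kappa M_0$, so $v_i(\tau_0)\ge e^{-2}\kappa$.

*Late phase.* The $u_i$ increase, so the network stays fitted. By Lemma A.1, $\Phi\ge\log(e^{-2}\kappa)$. Since $v_i\le\Psi$, each $v_i$ is bounded below by a positive constant. From $b_iv_i\le1$ and $q_k\le1$, the vector $c$ is bounded.

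On bounded time intervals, the trajectory thus stays in a compact set of fitted networks. It therefore extends to all $\tau$. Finally, Lemma A.1 gives $(\log M)'\ge2-\Phi'/2$. Integrating this and using $\Phi\le V^*$ gives the bound on $M$. ∎

### A.2 Stationary Triples

A *stationary triple* $(\mu,c,v)$ consists of a probability measure $\mu$ on $\Omega$, a vector $c\in[0,\infty)^N$ and a vector $v\in(0,\infty)^K$ such that:

- $Q_c=1$ and $\nabla Q_c=0$ on the support of $\mu$;
- $\int\psi_k\,d\mu=v_{i(k)}$ whenever $c_k>0$;
- $\sum_{k\in I_i}c_k=p_i/v_i$ for all $i$.

Its *value* is $\sum_ip_i\log v_i$, and its *multiplier* is $c$.

**Lemma A.3.** *Consider a sequence of fitted networks, of arbitrary widths, with $M\to\infty$, $D\to0$ and $\Phi\to V\in\mathbb R$. Along a subsequence, $(\mu,c,v)$ converges to a stationary triple of value $V$.*

*Proof.* The $v_i$ are bounded above and away from zero. Pass to a subsequence with $\mu\to\mu^*$ weakly, $v\to v^*$ and $q\to q^*$. Since $D\to0$, we have $b_i\to p_i/v_i^*$. So $c_k\to c_k^*=p_{i(k)}q_k^*/v_{i(k)}^*$.

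The integrand in $D$ converges uniformly, so its limit has integral zero under $\mu^*$. This gives the first condition.

By (6), $\min_{k\in I_i}\int\psi_k\,d\mu^*=v_i^*>0$. Hence the weight $e^{u_i-z_E}=\exp\big(M(v_i-z_E/M)\big)$ tends to zero unless $E=\{k\}$ with $\int\psi_k\,d\mu^*=v_i^*$. So the restriction of $q^*$ to $I_i$ is a probability vector supported on such indices. This gives the other two conditions. ∎

**Lemma A.4.** *If a stationary triple has value $V<V^*$, then $\max_\Omega Q_c>1$.*

*Proof.* Let $q^i$ be the probability vector $(v_ic_k/p_i)_{k\in I_i}$. Then $Q_c(a,w)=\sum_ia_i(p_i/v_i)R_{q^i}(w)$.

Suppose that $Q_c\le1$. Maximizing over $a$ gives $\sum_i(p_i/v_i)^2R_{q^i}(w)^2\le1$ for all $w$. Integrating against $\pi^*$ gives $\sum_ip_i^2U_i^*/v_i^2\le1$. By Jensen's inequality,

$$2(V^*-V)=\sum_ip_i\log\frac{p_iU_i^*}{v_i^2}\le0,$$

a contradiction. ∎

The next lemma replaces the convergence assumptions of earlier work.

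**Lemma A.5.** *(a) For almost every $(s,p)$, any two stationary triples with the same value have the same multiplier. (b) For every $(s,p)$, stationary triples take only finitely many values in $[V^*-1,V^*]$.*

*Proof.* We first reduce to finite dimensions. Take a stationary triple and let $J=\{k:c_k>0\}$. By Carathéodory's theorem, there are points $\omega_0,\dots,\omega_N$ in the support of $\mu$, and numbers $r_j$ with $\sum_jr_j^2=1$, such that

$$\int\psi_k\,d\mu=\sum_jr_j^2\psi_k(\omega_j)\qquad\text{for all }k.$$

Let $\Xi_J=(0,\infty)^K\times\mathbb R^J\times\mathbb R^{N+1}\times\Omega^{N+1}$. For $\xi=(v,c,r,\omega)\in\Xi_J$, define

$$\mathcal L_J(\xi;s,p)=\sum_ip_i\log v_i+\sum_{k\in J}c_k\Big(\sum_jr_j^2\psi_k(\omega_j)-v_{i(k)}\Big)+1-\sum_jr_j^2 .$$

This function is analytic in $(\xi,s,p)$. Its derivatives in $v_i$, $c_k$, $r_j$ and $\omega_j$ are, respectively,

$$\frac{p_i}{v_i}-\sum_{k\in J\cap I_i}c_k,\qquad\sum_jr_j^2\psi_k(\omega_j)-v_{i(k)},\qquad2r_j\big(Q_c(\omega_j)-1\big),\qquad r_j^2\,\nabla Q_c(\omega_j).$$

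So the triple yields a critical point of $\mathcal L_J(\cdot\,;s,p)$, at which $\mathcal L_J$ equals the value of the triple. Since $\psi_k$ is linear in $s_k$, at this point

$$\frac{\partial\mathcal L_J}{\partial s_k}=\frac{c_kv_{i(k)}}{s_k}\quad\text{for all }k,\qquad\frac{\partial\mathcal L_J}{\partial p_i}=\log v_i. \tag{11}$$

(a) Let $\mathcal P=(0,\infty)^N\times\Delta^\circ$. For two index sets $J$ and $\tilde J$, define

$$H(\xi,\tilde\xi;s,p)=\mathcal L_J(\xi;s,p)-\mathcal L_{\tilde J}(\tilde\xi;s,p)$$

on $\Xi_J\times\Xi_{\tilde J}\times\mathcal P$. Let $d_{\mathcal P}H$ be its differential along $\mathcal P$. The set $Z=\{H=0,\ d_{\mathcal P}H\ne0\}$ is a smooth hypersurface, possibly empty. By Sard's theorem, the critical values of the projection $Z\to\mathcal P$ form a null set. Remove these sets for all of the finitely many pairs $(J,\tilde J)$.

Fix a remaining $(s,p)$ and two stationary triples of equal value. They give a point at which $H=0$ and the derivatives of $H$ in $\xi$ and $\tilde\xi$ vanish. Suppose that $d_{\mathcal P}H\ne0$ there. Then the point lies in $Z$, and the tangent space of $Z$ projects into the proper subspace $\ker d_{\mathcal P}H$. So $(s,p)$ is a critical value of the projection, which we excluded. Hence $d_{\mathcal P}H=0$.

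By (11), the vector $\log v-\log\tilde v$ is orthogonal to the tangent space of the simplex, so its entries are equal. Their $p$-average is zero, because the two values agree. Thus $v=\tilde v$. The derivatives in $s$ now give $c=\tilde c$.

(b) In a stationary triple, $v_i\le\Psi$. If the value is at least $V^*-1$, the $v_i$ are also bounded away from zero, and then $c$ is bounded. The corresponding critical points lie in a compact subset of $\Xi_J$. Since $\mathcal L_J$ is analytic, it takes finitely many values on them. ∎

We call $(s,p)$ *regular* if the conclusion of (a) holds.

### A.3 Escaping Suboptimal Levels

**Proposition A.6.** *Let $(s,p)$ be regular and let $\epsilon>0$. There are a weak neighborhood $\mathcal O\subset\mathcal O_0$ of $\nu$ and a time $T_*\ge1$ such that $\Phi(T_*)>V^*-\epsilon$ for every balanced initialization with $\mu_0\in\mathcal O$ and $M_0\ge M_*$.*

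*Proof.* Suppose not. Then there are runs $l=1,2,\dots$, each covered by Lemma A.2, with $\mu_0^{(l)}\to\nu$ and $\Phi^{(l)}(l)\le V^*-\epsilon$. By a diagonal argument, we may assume that $\Phi^{(l)}(T)$ converges to a limit $\Phi_T$ for every integer $T\ge1$. The numbers $\Phi_T$ are nondecreasing, and their limit $V$ satisfies $V\le V^*-\epsilon$.

*Step 1: the multipliers settle.* By Lemma A.1,

$$\limsup_l\int_T^{T+1}D^{(l)}\,d\tau\le\Phi_{T+1}-\Phi_T, \tag{12}$$

and the right side tends to zero as $T\to\infty$. For each $T$, choose a large $l$ and a time in $[T,T+1]$ at which $D^{(l)}$ is smallest. This gives networks with $M\to\infty$, $D\to0$ and $\Phi\to V$. By Lemma A.3, a stationary triple of value $V$ exists. By regularity, all such triples have the same multiplier $c^*$.

For each $\eta>0$ there is then an $\eta'>0$ such that every fitted network with

$$M\ge1/\eta',\qquad D\le\eta',\qquad|\Phi-V|\le\eta'$$

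satisfies $\|c-c^*\|_1\le\eta$. Otherwise, Lemma A.3 would produce a triple of value $V$ with a different multiplier.

Take $T$ large, and then $l$ large. The conditions on $M$ and $\Phi$ hold throughout $[T,T+1]$. Markov's inequality and (12) bound the time during which the condition on $D$ fails. Since $c$ is bounded,

$$\limsup_l\int_T^{T+1}\|c^{(l)}-c^*\|_1\,d\tau\le\eta+\frac{C(\Phi_{T+1}-\Phi_T)}{\eta'}.$$

As $\eta$ is arbitrary, we conclude that

$$\lim_{T\to\infty}\ \limsup_l\int_T^{T+1}\|c^{(l)}-c^*\|_1\,d\tau=0. \tag{13}$$

*Step 2: a region of fast growth.* Let $Q^*=Q_{c^*}$. By Lemma A.4, $\max Q^*>1$. Choose a regular value $\zeta\in(1,\max Q^*)$ of $Q^*$, and put $B=\{Q^*\ge\zeta\}$. This compact set contains a geodesic ball of some radius $r>0$.

Along a solution of $\omega'=\nabla Q^*(\omega)$ that starts in $B$, we have $Q^*\ge\zeta$. After one unit of time we have $Q^*>\zeta$, because the level $\zeta$ contains no critical point. By compactness, the final value exceeds $\zeta$ by a positive constant.

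Suppose that a run satisfies $\int_T^{T+1}\|c-c^*\|_1\,d\tau\le\eta$. By (8) and Grönwall's inequality, a neuron that lies in $B$ at time $T$ stays within $C\eta$ of such a solution until time $T+1$. Fix $\eta$ small enough that every such neuron lies in $B$ at time $T+1$ and satisfies

$$\int_T^{T+1}Q_c(\omega_j)\,d\tau\ge\frac{1+\zeta}2 .$$

Since $\bar Q\le1$, equation (8) gives

$$\mu_{T+1}(B)\ge e^{\zeta-1}\mu_T(B). \tag{14}$$

By (13), there is an integer $T_0$ such that, for each integer $T\ge T_0$, inequality (14) holds for all large $l$.

*Step 3: the region is occupied.* In each run, the field $\nabla Q_{c(\tau)}$ on $[0,T_0]$ generates a diffeomorphism of the compact manifold $\Omega$. On each component, its Lipschitz constant is at most $e^{CT_0}$. The preimage of $B$ therefore contains a ball of radius $r'=re^{-CT_0}$, whose center may depend on $l$.

Cover $\Omega$ by finitely many open balls of radius $r'/2$. Each has positive $\nu$-measure, and every ball of radius $r'$ contains one of them. Since $\mu_0^{(l)}\to\nu$, for large $l$ the $\mu_0^{(l)}$-measures of all balls of radius $r'$ are bounded below by one positive constant.

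By (8), each weight $\mu^j$ shrinks by a factor of at most $e^{CT_0}$ up to time $T_0$. Hence there is a $\kappa'>0$ with $\mu_{T_0}^{(l)}(B)\ge\kappa'$ for all large $l$.

*Step 4: contradiction.* Choose an integer $L$ with $\kappa'e^{(\zeta-1)L}>1$. For large $l$, inequality (14) holds for each of $T=T_0,\dots,T_0+L-1$. Then $\mu_{T_0+L}^{(l)}(B)>1$, which is impossible for a probability measure. ∎

### A.4 Proof of Theorem 5.3

Let $(s,p)$ be regular. By Lemma A.5(b), there is an $\epsilon>0$ such that no stationary triple has a value in $(V^*-\epsilon,V^*)$. Take $\mathcal O$ from Proposition A.6.

The measure $\mu_0$ is the empirical measure of $m$ independent draws from $\nu$, and it does not depend on $M_0$. By the law of large numbers, there is an $m_*$ such that $\mu_0\in\mathcal O$ with probability at least $1-\delta$ whenever $m\ge m_*$.

On this event the flow exists for all $\tau$. It also exists for all $t$, since $dt=\sqrt{2M}\,d\tau$ and $M\to\infty$. The function $\Phi$ is nondecreasing, with a limit $V\in(V^*-\epsilon,V^*]$. Since $\int_1^\infty D\,d\tau<\infty$, there are times tending to infinity along which $D\to0$. By Lemma A.3, $V$ is the value of a stationary triple. Hence $V=V^*$.

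All the gaps in (10) therefore tend to zero. The second gap gives $\Gamma_i^2/U_i(\pi_\theta)\to1$. The third is the Kullback–Leibler divergence $\sum_ip_i\log(p_i/h_i)$, so $h\to p$. The fourth shows that every weak limit point of $\pi_\theta$ solves the feature game. By compactness and the uniqueness of $U^*$, it follows that $U_i(\pi_\theta)\to U_i^*$.

This proves (5). The margin guarantee follows from Claim 4.1. ∎

### A.5 Proof of Theorem 5.4

*The predictors lie in a fixed class.* Let $i\in S$ and let $q$ be a probability vector on $I_i$. Since $s_k\ge1$, almost surely $\int g_iR_q\,d\pi_0\ge\gamma$. So $U_i(\pi_0)\ge\gamma^2$, and (4) gives $\sum_{i\in S}p_i/U_i^*\le\gamma^{-2}$. By (5), for large $t$ the margins are positive and $\sum_{i\in S}p_i/\Gamma_i^2\le2\gamma^{-2}$.

Put $F_i=2f_i/\min_{k\in I_i}z_k$. Since $s_k\le2$, we have $y_kF_i(x_k)\ge1$ on $I_i$. Write $F_i=\sum_j\beta_{ji}\varphi(\hat w_j,\cdot)$. The Cauchy–Schwarz inequality over $j$ gives

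$$\sum_j\Big(\sum_{i\in S}p_i\beta_{ji}^2\Big)^{1/2}\le2\Big(\sum_{i\in S}\frac{p_i}{\Gamma_i^2}\Big)^{1/2}\le\frac3\gamma .$$

Let $\mathcal F$ be the class of all tuples $(F_i)_{i\in S}$, of any width, for which the left side is at most $3/\gamma$. This class does not depend on the data or on $s$.

*Uniform convergence.* Use the ramp loss $\min\{1,(1-yF_i(x))_+\}$, with weight $p_i/n_i$ on each example of task $i$. It bounds the classification error from above, and for our predictors it vanishes on the sample.

Changing one example of task $i$ changes the largest deviation over $\mathcal F$ by at most $p_i/n_i$. Also, $\sum_{i\in S}p_i^2/n_i\le\sigma$. Apply McDiarmid's inequality, symmetrization and the contraction inequality. With probability at least $1-\delta$, every tuple in $\mathcal F$ with zero empirical ramp loss satisfies

$$\sum_{i\in S}p_i\operatorname{err}_i\le2\,\mathbb E\sup_{\mathcal F}\sum_{i\in S}\frac{p_i}{n_i}\sum_{k\in I_i}\varepsilon_kF_i(x_k)+\sqrt{\sigma\log\frac1\delta}, \tag{15}$$

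where the $\varepsilon_k$ are independent random signs.

Define $Y_i(w)=\frac{\sqrt{p_i}}{n_i}\sum_{k\in I_i}\varepsilon_k\varphi(w,x_k)$ for $i\in S$. The sum inside the supremum equals $\sum_j\sum_{i\in S}\sqrt{p_i}\,\beta_{ji}Y_i(\hat w_j)$. It is therefore at most $(3/\gamma)\sup_w\|Y(w)\|$.

*The complexity of one neuron.* Condition on the inputs and fix $w$. The $Y_i(w)$ are independent and sub-Gaussian with variance proxies $p_i/n_i\le\sigma$. Hence

$$\mathbb E\,e^{\|Y(w)\|^2/(4\sigma)}\le\prod_{i\in S}\Big(1-\frac{p_i}{2\sigma n_i}\Big)^{-1/2}\le e^{\Sigma/(2\sigma)}.$$

Take a $(\sqrt\sigma/\Lambda)$-net $\mathcal N$ of the sphere with at most $(3\Lambda/\sqrt\sigma)^d$ points. Jensen's inequality gives

$$\mathbb E\max_{w\in\mathcal N}\|Y(w)\|^2\le2\Sigma+4\sigma\log|\mathcal N|.$$

The map $Y$ is $\Lambda$-Lipschitz, so

$$\mathbb E\sup_w\|Y(w)\|\le\sqrt\sigma+\sqrt{2\Sigma+4\sigma d\log(3\Lambda/\sigma)}.$$

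Substituting into (15) and using $\sigma\le\Sigma$ completes the proof. ∎
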